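# The Base d(1−1/l) Is Optimal for Symmetric Local Search with Sublinear Extra Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Schöning's random walk solves a constraint satisfaction problem (CSP) with $n$ variables, $d$ values and constraints of order $l$ in $(B+\varepsilon)^n$ steps, where $B=d(1-1/l)$. The walk learns about its input only by being shown a violated constraint in each step, and it works however these constraints are selected. We ask whether another algorithm with the same access and the same guarantee can lower the base $B$.

For fixed $d,l\ge2$, not both equal to 2, we show that this is impossible if the algorithm treats variables and values symmetrically and stores $o(n)$ bits besides its current assignment. Its moves and the length of its runs are otherwise unrestricted. For 3-SAT the exact base of this class is therefore $4/3$. The memory bound is sharp: for every $\delta>0$, a symmetric algorithm with $\delta n$ extra bits achieves a smaller base.

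We also prove that $B$ is optimal, with no assumption on symmetry or memory, for algorithms that see only one random variable of each violated constraint and make independent runs of subexponential length. At the level of the base, and for worst-case selection of constraints, this answers a question of Scheder.

## 1. Bounds for Local Search

Throughout, $d,l\ge2$ are fixed, $(d,l)\ne(2,2)$, and $B=d(1-1/l)>1$. The case $d=2$, $l=k$ includes $k$-SAT.

Algorithms that inspect the whole input can beat the random walk of [15]. Examples are [8] and [13], and even subexponential algorithms for $k$-SAT have recently been announced (see the account in [10]). We are concerned with algorithms that, like the walk, only react to violated constraints.

Exponential lower bounds are known for particular local search procedures [6, 2, 4]. It is also folklore that the analysis of the walk itself is tight: one presents constraints in which exactly one variable has the wrong value. This leaves open whether a different way of moving does better. Scheder [14] let the walk choose new values along the edges of a graph on the domain. He found that the directed cycle again gives the base $B$, and he guessed that no graph gives less.

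The table places our results, marked [*], beside these upper bounds. An entry $c$ stands for $(c+o(1))^n$ steps under worst-case selection of the violated constraints.

| 3-SAT | CSP | algorithms | bound | ref. |
|---|---|---|---|---|
| 4/3 | $B$ | random walk with restarts | upper | [15] |
| 4/3 | $B$ | walk along a cycle of values | upper | [14] |
| 4/3 | $B$ | symmetric, $o(n)$ extra bits | lower | [*] |
| 4/3 | $B$ | one random variable seen per step, independent runs of length $e^{o(n)}$ | lower | [*] |
| < 4/3 | $<B$ | symmetric, $\delta n$ extra bits | upper | [*] |

Access through violated constraints is a form of the trial-and-error model of [1]. Our symmetry condition follows the idea of unbiased black-box search [9]. The last row adapts an idea from [8]. The lower bounds are unconditional, and they allow unlimited computation between steps.

## 2. The Selection Rule

Let $D$ be the domain. The *scope* of a constraint is its set of variables, padded if necessary to size exactly $l$.

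A *search algorithm* has a countable set of states and starts in a random one. Each state $\sigma$ has a current assignment $x(\sigma)\in D^n$. If this is a solution, the algorithm stops. Otherwise a *selection rule* names the scope $K$ of a violated constraint, and the algorithm enters a state $\sigma'$ with some probability $P(\sigma'\mid\sigma,K)$. The rule may be randomized and may depend on the past.

Let $G$ be the group of *renamings*, which permute the variables and, separately for each variable, its values. The algorithm is *symmetric* if $G$ acts on its states so that the initial distribution is invariant and
$$x(g\sigma)=g\,x(\sigma),\qquad P(g\sigma'\mid g\sigma,gK)=P(\sigma'\mid\sigma,K)\qquad(g\in G).$$
It uses $S$ *extra bits* if, for each $\sigma$, at most $2^S$ of the states $g\sigma$ have current assignment $x(\sigma)$. This certainly holds if a state consists of an assignment and $S$ further bits. Clocks, counters and other data unaffected by renaming are not charged at all.

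The random walk is symmetric with $S=0$. With $S=o(n)$ one can also keep a tabu list of $o(n/\log n)$ variables, backtrack over that many single changes, make random jumps of any size, and restart adaptively. Some memory bound is needed, since an algorithm that avoids every forbidden tuple it has seen finishes in $O(n^l)$ steps.

For $y\in D^n$, let $\Phi_y$ consist of all constraints "$x_K\ne u$" with $|K|=l$ and $u\in D^K\setminus\{y_K\}$. For $d=2$ this is an $l$-CNF formula. Its only solution is $y$. Call variable $i$ *wrong* if $x_i\ne y_i$, and *right* otherwise. On $\Phi_y$, a rule may name any $l$-set that contains a wrong variable.

Put $t_0=1-1/d$ and $L=\lfloor\gamma n\rfloor$, where the constant $\gamma\le1/(dl)$ is chosen below. A Hamming distance $j$ is *critical* if $j<L$, or if $d=2$ and $n-j<L$. Put
$$w(j)=\begin{cases}1&\text{if } j\le t_0n,\\ l&\text{if } j>t_0n,\ d\ge3,\\ l-1&\text{if } j>t_0n,\ d=2.\end{cases}$$
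We use the following rule, which does not depend on the algorithm.

```
input: the solution y

Repeat (one phase):
    Let x be the current assignment, j its distance from y
    If j is critical: give up
    Draw, uniformly at random, a list of L disjoint l-sets
        ("blocks"), each with exactly w(j) wrong variables
    While some block is intact:
        Name the first intact block
        Wait for the next assignment
```

A block is *intact* if the current assignment equals $x$ on it, or if $d=2$ and the current assignment equals the complement $\bar x$ on it. An intact block contains a wrong variable, so the answers are legal. The required list exists because $j$ is not critical and $lL\le n/d$. After giving up, the rule starts no more phases and names uniformly random violated constraints.

The idea is that the algorithm hears of no new blocks until it has changed all $L$ old ones. These changes destroy more knowledge about $y$ than a small memory can preserve. We measure this with a potential function.

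### The potential

For $b>0$ consider $b^j$, where $j$ is the distance from $y$. Changing a right variable multiplies it by $b$. If a wrong variable is changed and becomes right with probability $1/(d-1)$, the expected factor is
$$b^*=\frac{1/b+d-2}{d-1}.$$
So if the variable is wrong with probability $t$, the expected factor is
$$\psi(b,t)=(1-t)b+tb^*=1+(b-1)\Big(1-t-\frac{t}{(d-1)b}\Big).$$
Write $\omega(t)=t/((d-1)(1-t))$, with $\omega(1)=\infty$. Then
$$\begin{aligned}\psi(b,t)&<1&&\text{if } b \text{ lies strictly between } 1 \text{ and } \omega(t),\\ \psi(b,t)&>1&&\text{if } b<\min(1,\omega(t)).\end{aligned}\tag{1}$$
Put
$$\lambda=\omega(1/l)=\frac1{(d-1)(l-1)}<1,\qquad M(b)=\frac{1+(d-1)b}{d},$$
and note that $M(\lambda)=1/B$.

Fix $\eta>0$. Choose $a\in(\lambda,1)$ and $r>1$ so close to $\lambda$ and to 1 that the function
$$N(b)=\Big(\frac{1+(d-1)b^r}{d}\Big)^{1/r}$$
satisfies $N(a)\le e^{\eta}/B$. Let $I=[a,a^*]$ and $A=\ln(1/a)$. The map $b\mapsto b^*$ is decreasing, and $b^*$ lies between 1 and $1/b$. Hence $1<a^*\le1/a$, the map sends $I$ into itself, and $|\ln b|\le A$ on $I$. Our potential is
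$$h(j)=\max_{b\in I}\frac{b^j}{N(b)^n}=e^{n\varphi(j/n)},\qquad \varphi(t)=\max_{b\in I}\big(t\ln b-\ln N(b)\big).$$

The last expression is strictly concave in $\ln b$. Differentiating shows that its maximizer $b_t$ is $\omega(t)^{1/r}$, truncated to $I$. In particular, for $t\ne t_0$ the number $b_t$ lies strictly between 1 and $\omega(t)$. Further, $\varphi(t_0)=0$, and $\varphi'(t)=\ln b_t$ is Lipschitz continuous on $[0,1]$. So for a constant $C$ and $t=j/n$ we have
$$h(j')\le h(j)\,e^{A|j'-j|},\qquad h(j')\le h(j)\,b_t^{\,j'-j}\,e^{C(j'-j)^2/n}.\tag{2}$$
For $d=2$ we have $I=[a,1/a]$ and $N(1/b)=N(b)/b$, so $h(n-j)=h(j)$. Since $h(0)=N(a)^{-n}$, the condition $\gamma\le\eta/A$ ensures that
$$h(j)\ge e^{-2\eta n}B^n\quad\text{for every critical } j.\tag{3}$$

### One phase

Fix an assignment $x$, a distance $j$ that is not critical, and $L$ disjoint blocks. Let $y$ be uniform among the assignments at distance $j$ from $x$ that differ from $x$ in exactly $w(j)$ variables of each block. Let $x'$ be a fixed assignment at distance at least $L/2$ from $x$, and for $d=2$ also from $\bar x$. Let $j'$ be the distance of $x'$ from $y$.

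We show that $\gamma$ and a constant $c>0$ can be chosen so that, for large $n$, always
$$E\,h(j')\le e^{-cn}h(j)+e^{\eta n}.\tag{4}$$

Let $t=j/n$, and let $m\ge L/2$ be the distance between $x$ and $x'$. For $d=2$ we may assume $m\le n/2$, because complementing $x'$ does not alter $h(j')$.

The restrictions of $y$ to the individual blocks and to the remaining variables are independent. Given the set of wrong variables, the values of $y$ on them are independent and uniform among the $d-1$ possibilities. So the factors $b$ and $b^*$ above apply.

We first check that changing $k\ge1$ variables of one block contributes a factor smaller than 1 to $E\,b^{j'-j}$, where $b=b_t$ and $t\ne t_0$.

If $t<t_0$, then $\lambda<b<1$, and the block has one wrong variable in a uniformly random position. By (1) we have $\psi(b,1/l)<1$, that is, $(b^*-b)/l<1-b$. The factor is therefore
$$b^{k-1}\Big(b+\frac kl(b^*-b)\Big)<b^{k-1}\big(1+(k-1)(1-b)\big)\le\big(b(2-b)\big)^{k-1}\le1.$$
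If $t>t_0$, then $b>1$. For $d\ge3$ the factor is $(b^*)^k<1$. For $d=2$ the block has one right variable, and the previous calculation applies with $1/b\in[a,1)$ in place of $b$.

By (1) we also have $\psi(b_t,t)<1$ for $t\ne t_0$. Put $\theta=\eta/(2A)$. By compactness there are $c_1>0$ and $\alpha>0$ such that, whenever $|t-t_0|\ge\theta$,

* each of the block factors above is at most $e^{-c_1}$, and
* $\psi(b_t,t')\le e^{-c_1}$ for all $t'\in[0,1]$ with $|t'-t|\le4\alpha$.

Decrease $\alpha$ so that $\alpha\le\min(\theta,1/4)$ and $C\alpha\le c_1/(2l)$. We require $\gamma\le\alpha/(2l)$, which also gives (3).

*Small moves: $m\le\alpha n$.* If $|t-t_0|<\theta$, then $|j'/n-t_0|\le2\theta$, so $h(j')\le e^{2A\theta n}=e^{\eta n}$.

Otherwise, expose one at a time the changed variables outside the blocks. The blocks and the exposed variables together never contain more than $2\alpha n$ variables. Hence the next variable is wrong with a conditional probability within $2\alpha/(1-2\alpha)\le4\alpha$ of $t$. Every such variable, and every changed block, thus contributes a factor at most $e^{-c_1}$. There are at least $m/l$ of these contributions. By (2),
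$$E\,h(j')\le h(j)\,e^{-c_1m/l+C\alpha m}\le h(j)\,e^{-c_1L/(4l)}.$$

*Large moves: $m>\alpha n$.* Among the $n_1=n-lL$ variables outside the blocks, let $j_1$ be wrong under $x$, let $m_1$ be changed, and let $J$ be wrong under $x'$. The ratio $\rho=m_1/n_1$ lies in $[\alpha/2,1]$, and $\rho\le2/3$ if $d=2$.

On these $n_1$ variables, the renamings that fix $x$ are transitive on each Hamming sphere about $x$. So $J$ has the same distribution if we fix $y$ and choose $x'$ uniformly at distance $m_1$ from $x$. That choice arises by changing each variable independently with probability $\rho$, to a random other value, and conditioning on exactly $m_1$ changes. The condition has probability at least $1/(n+1)$, since $m_1$ is the mode of the binomial distribution. For $b\in I$ it follows that
$$E\,b^J\le(n+1)\,u^{n_1-j_1}v^{j_1},\qquad u=1-\rho+\rho b,\quad v=(1-\rho)b+\rho bb^*.$$
Here $u\in I$. Also $v/u\in I$, because it is a weighted mean of $b$ and $b^*$. Each of $j'-J$, $n-n_1$ and $j-j_1$ lies between 0 and $lL$. Therefore
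$$E\,b^{j'}\le(n+1)e^{3AlL}u^n(v/u)^j\le(n+1)e^{3AlL}\big(uN(v/u)\big)^nh(j).$$

We can write $v=s+(1-s)b$ with $s=\rho/(d-1)\in(0,1)$. For $b\ne1$, strict convexity of the $r$-th power gives
$$u^r+(d-1)v^r<(1-\rho+\rho b^r)+\big(\rho+(d-1-\rho)b^r\big)=1+(d-1)b^r.$$
This says that $uN(v/u)<N(b)$. By compactness there is $c_2>0$, independent of $\gamma$, such that $uN(v/u)\le e^{-c_2}N(b)$ for all $\rho$ in the above range and all $b\in I$ with $|\ln b|\ge\eta/2$.

If instead $|\ln b|<\eta/2$, then $b^{j'}/N(b)^n\le e^{\eta n/2}$, since $b^{j'/n}$ and $N(b)$ both lie between 1 and $b$. The maximum defining $h(j')$ is attained at one of the $n+1$ points $b_{i/n}$. Summing over these points gives
$$E\,h(j')\le(n+1)^2e^{3AlL-c_2n}h(j)+(n+1)e^{\eta n/2}.$$
We finally require $\gamma\le c_2/(6Al)$. Together the two cases prove (4).

### The whole run

Choose $y$ uniformly from $D^n$, and run a symmetric algorithm with $S$ extra bits on $\Phi_y$. Let $\sigma_\nu$ and $j_\nu$ be the state and the distance at the start of phase $\nu$. Put $H_\nu=E\,h(j_\nu)$, where a phase that never starts contributes 0. Since $E\,b^{j_1}=M(b)^n\le N(b)^n$, summing over the points $b_{i/n}$ gives $H_1\le n+1$.

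Both the algorithm and the rule commute with renamings. So, on the event that phase $\nu$ starts, the joint distribution of $(\sigma_\nu,y)$ is invariant under $G$. Condition on $\sigma_\nu=\sigma$ and $j_\nu=j$, where $j$ is not critical, and put $x=x(\sigma)$. The distribution of $y$ is then constant on the orbits of the stabilizer $G_\sigma$.

By the memory bound, $G_\sigma$ has index at most $2^S$ in the stabilizer $G_x$. The latter group is transitive on the sphere of radius $j$ about $x$. Every orbit of $G_\sigma$ in this sphere therefore covers at least a $2^{-S}$ fraction of it. Consequently, the conditional distribution of $y$ is at most $2^S$ times the uniform distribution on the sphere.

The rest of the run depends on the past only through $\sigma$ and $y$. At the price of a factor $2^S$, we may thus take $y$ to be uniform on the sphere.

All its points admit the same number of block lists. So, given the list, $y$ has the distribution assumed in (4). The answers during the phase are determined by the list and by the algorithm's assignments. Hence, given the list, the whole phase is independent of $y$, including the assignment $x'$ that ends it, if there is one. No block is intact at $x'$, so $x'$ is at distance at least $L$ from $x$, and for $d=2$ also from $\bar x$. Now (4) yields
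$$H_{\nu+1}\le2^S\big(e^{-cn}H_\nu+e^{\eta n}\big).$$
Let $S\le\delta n$ with $\delta=\min(c,\eta)/2$. For large $n$ we get $H_{\nu+1}\le H_\nu/2+e^{2\eta n}$, and so $H_\nu\le2e^{2\eta n}$ for every $\nu$.

If $y$ is among the first $T$ assignments, then $j_\nu$ is critical for some $\nu\le T$. By (3) and Markov's inequality, this has probability at most $2Te^{4\eta n}B^{-n}$. By symmetry the probability is the same for each fixed $y$. Taking $\eta=\varepsilon/5$, we have proved the main result.

**Theorem 1:** *For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$ and every $y\in D^n$, there is a selection rule for $\Phi_y$ with the following property. For every $T$, every symmetric search algorithm with at most $\delta n$ extra bits finds $y$ among its first $T$ assignments with probability at most*
$$T\,e^{\varepsilon n}\,\big(d(1-1/l)\big)^{-n}.$$
*In particular, its expected number of steps is $\Omega(e^{-\varepsilon n}B^n)$.*

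The derandomization of the walk in [11] works with many disjoint violated constraints at once. Theorem 1 remains true if the algorithm is shown $\lfloor\delta n\rfloor$ such constraints in each step. To see this, take $\delta\le\gamma/3$, answer with the first $\lfloor\delta n\rfloor$ intact blocks, and end a phase when fewer than $L/2$ blocks are intact. The distance assumption of (4) still holds, and the rest of the proof is unchanged.

## 3. Algorithms That See One Variable

The random walk uses less than the whole violated constraint. It only needs one variable drawn uniformly from the scope. Suppose now that this variable is all that the algorithm is shown. In return we drop the conditions on symmetry and memory. The task resembles noisy search in graphs [3]. There a hint is correct with probability above $1/2$, whereas here only $1/l$ is guaranteed.

Consider one run that examines at most $q$ assignments. Its *history* at time $t$ is the sequence
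$$H=(x^1,i_1,\dots,i_{t-1},x^t)$$
of assignments tried and variables shown. We use only rules that depend on $y$ and $H$. The algorithm is then described by the conditional distribution of $x^{t+1}$ given $H$ and $i_t$, which depends neither on $y$ nor on the rule.

Let $f_H(y)$ be the least probability, over such rules for $\Phi_y$, that $y$ occurs among $x^t,\dots,x^q$ when the run continues from $H$. Thus $f_H(x^t)=1$. For $y\ne x^t$ we have $f_H(y)=0$ if $t=q$, and otherwise
$$f_H(y)=\min_K\ \frac1l\sum_{i\in K}g_i(y),\qquad g_i=E\,f_{(H,i,x^{t+1})}.\tag{5}$$
The minimum is over the $l$-sets on which $x^t$ and $y$ differ, and the expectation is over the algorithm's choice of $x^{t+1}$.

Put
$$\Lambda=\ln(2q),\qquad m_0=16\Lambda+l,\qquad \beta_m=(1-1/l)\,e^{-4\sqrt{\Lambda/m}},$$
and let $W_m=\beta_1\cdots\beta_m$, with $W_0=1$. A *subcube* $Q\subseteq D^n$ is obtained by fixing some variables, and $\dim Q$ is the number of free ones. Define the norm
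$$\|f\|=\max_Q\ W_{\dim Q}\sum_{y\in Q}|f(y)|.$$
Passing to a maximizing subcube is the familiar way of making a distribution dense in every set of coordinates, as in [5].

We prove by downward induction on $t$ that
$$\|f_H\|\le d^{m_0}\Big(1-\frac1{2q}\Big)^{-(q-t)}.\tag{6}$$
For $t=q$ the norm is 1. For $t<q$, let $Q$ attain the maximum, let $V$ be its set of free variables, and let $m=|V|$. If $m<m_0$, then $\|f_H\|\le d^m$ and we are done.

Otherwise draw $y\in Q$ with probability proportional to $f_H(y)$. For $U\subseteq V$, compare $Q$ with the subcube in which the variables of $U$ are also fixed as in $x^t$. Since $Q$ is a maximizer and $\beta_m$ increases with $m$,
$$\Pr(\text{all variables in } U \text{ are right})\le W_m/W_{m-|U|}\le\beta_m^{|U|}.$$
Let $Z$ be the number of right variables in $V$. As in [12], for $z\ge1$ we expand
$$E\,z^Z=\sum_{U\subseteq V}(z-1)^{|U|}\Pr(\text{all variables in } U \text{ are right})\le\big(1+(z-1)\beta_m\big)^m.$$
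The right side is the generating function of a binomial distribution. Hoeffding's bound [7] uses only this function, so $\Pr(Z\ge(\beta_m+s)m)\le e^{-2s^2m}$ for $s>0$.

We have $m\ge16\Lambda$, and $1-e^{-u}\ge u/2$ on $[0,1]$. Thus $1-1/l-\beta_m\ge\sqrt{\Lambda/m}$. Except with probability $e^{-2\Lambda}\le1/(2q)$, at least $m/l$ variables of $V$ are therefore wrong.

For each such $y$, arrange $V$ on a circle with at most $l-1$ right variables after each wrong one. Each of the $m$ arcs of length $l$ is an admissible set $K$ in (5), and each variable lies in $l$ of these arcs. Averaging over the arcs gives
$$f_H(y)\le g(y),\qquad\text{where } g=\frac1m\sum_{i\in V}g_i.$$
Although the arrangement depends on $y$, the function $g$ does not. Summing over these $y\in Q$, we obtain
$$\Big(1-\frac1{2q}\Big)\|f_H\|\le\|g\|.$$
Since $g$ is a convex combination of functions $f_{H'}$ for histories at time $t+1$, this proves (6).

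Let $p(y)=E\,f_{(x^1)}(y)$ be the worst-case success probability of the run on $\Phi_y$. By (6), $\|p\|\le2d^{m_0}$. We take $Q=D^n$ and use $W_n\ge(1-1/l)^ne^{-8\sqrt{\Lambda n}}$. The average of $p(y)$ over all $y$ is then at most $2d^{m_0}e^{8\sqrt{\Lambda n}}B^{-n}$.

**Theorem 2:** *Suppose an algorithm examines at most $q$ assignments and is shown only one uniformly random variable of each selected constraint. Let $\Lambda=\ln(2q)$. Then there are $y\in D^n$ and a selection rule for $\Phi_y$ under which its success probability is at most*
$$2\,d^{16\Lambda+l}\,e^{8\sqrt{\Lambda n}}\,\big(d(1-1/l)\big)^{-n}.$$
*In particular, if $q=e^{o(n)}$, the expected number of independent runs needed is at least $e^{-o(n)}B^n$.*

The walks of [14] belong to this class, with $q=O(n)$. Hence, under worst-case selection, no graph on the domain lowers the base. The same holds for any other initial distribution and any other way of choosing new values.

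## 4. Linear Extra Memory

We now show that the memory bound in Theorem 1 is sharp. Hofmeister, Schöning, Schuler and Watanabe [8] improved the walk for 3-SAT by biasing its starting point on a family of disjoint clauses. We adapt their idea to all $d$ and $l$, and to an algorithm that can neither read the input nor afford to store the family.

Fix any satisfiable CSP and a solution $y$. We need a version of the estimate in [15]. Suppose that each step of a walk gives a random new value to a variable that is wrong with conditional probability at least $p$. Suppose also that the walk is halted when it reaches $y$, and possibly earlier. Let $0<b<\min(1,\omega(p))$. Then, for a constant $C'$ and every initial distance $j$,
$$\Pr(\text{the walk is halted within } C'n \text{ steps})\ge b^j/2.\tag{7}$$

To prove this, let $Z_t$ be the expectation of $b^{\text{distance}}$ after $t$ changes, where walks halted earlier contribute 0. Let $P_t$ be the probability of halting after exactly $t$ changes. Since $\psi(b,\cdot)$ is increasing, $Z_{t+1}\ge\psi(b,p)(Z_t-P_t)$. By (1) we have $\psi(b,p)>1$. Hence
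$$b^j=Z_0\le\sum_{t<T}P_t+\psi(b,p)^{-T}.$$
For $T=C'n$ with $C'$ large enough, the last term is at most $b^n/2$, which gives (7).

Next we define the bias. Let $0<b<\lambda$ and $\kappa=((1-\lambda)/d^2)^l$. Suppose that $x$ violates a constraint with scope $K$. For $i\in K$ and $v\in D$ put
$$\chi_i(v)=\frac d{1-b}\cdot\begin{cases}1+(d-2)b&\text{if } v=x_i,\\ -b&\text{if } v\ne x_i.\end{cases}$$
The mean of $\chi_i$ over $D$ is 1, and $|\chi_i|\le d^2/(1-\lambda)$. So
$$\pi(z)=d^{-l}\Big(1+\kappa-\kappa\prod_{i\in K}\chi_i(z_i)\Big)$$
is a probability distribution on $D^K$. Some $i\in K$ has $y_i\ne x_i$, and for this $i$ we have $\chi_i(y_i)+b\sum_{v\ne y_i}\chi_i(v)=0$. The product term therefore drops out of the following expectation:
$$E_{z\sim\pi}\,b^{\operatorname{dist}(z,y_K)}=(1+\kappa)M(b)^l.\tag{8}$$

Let $m=\lfloor\mu n\rfloor$ for a small constant $\mu>0$, and let $R=M(b)^{-(n-lm)}$. The algorithm repeats the following round and stops as soon as it meets a solution.

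```
U := empty set
Stage 1. While |U| < lm, make a trial:
    Choose x uniformly at random
    Repeat C'n times:
        Receive a scope K
        If K is disjoint from U:
            draw z on K from π, add K to U, end the trial
        If K is contained in U: end the trial
        Give a random variable of K \ U a random new value
Stage 2. Repeat the following trial:
    Set x = z on U, and choose x at random elsewhere
    Run the ordinary random walk for C'n steps
    With probability 1/R: end the round
```

The algorithm is symmetric. Apart from counters, it stores only $U$ and the values $z$ on $U$. For a given $|U|$ there are at most $(edn/(lm))^{lm}$ possibilities, which is at most $2^{\delta n}$ if $\mu$ is small enough.

Consider Stage 1, and fix $b_1$ with $\lambda<b_1<\min(1,\omega(1/(l-1)))$. Suppose that a trial starts with $x=y$ on $U$. Whenever $K$ meets $U$, the set $K\setminus U$ has at most $l-1$ elements and contains a wrong variable. So (7) applies with $p=1/(l-1)$ and $b_1$.

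It follows that each trial finds a solution or enlarges $U$ with probability at least $d^{-lm}M(b_1)^n/2$. Since $M(b_1)>1/B$, we can choose $\mu$ so small that
$$d^{lm}M(b_1)^{-n}\le B^{n-lm}\le R.$$
Stage 1 then takes at most $2mR$ trials on average, and Stage 2 takes at most $R$.

In Stage 2 put $X=b^{\operatorname{dist}(z,y_U)}$. By (7) with $p=1/l$, each trial succeeds with probability at least $X/(2R)$. So the stage succeeds with probability at least
$$\frac{X/(2R)}{X/(2R)+1/R}\ge\frac X3.$$
By (8), each scope added to $U$ multiplies $X$ by a factor whose conditional expectation is $(1+\kappa)M(b)^l\le1$. We set $X=1$ if Stage 1 has already found a solution, which can only increase $E\,X$.

A round therefore succeeds with probability at least $(1+\kappa)^mM(b)^{lm}/3$, whatever happened before it. The expected total number of trials is at most
$$3(2m+1)\,M(b)^{-n}(1+\kappa)^{-m}.$$
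Neither $\kappa$ nor $\mu$ depends on $b$. We can thus choose $b$ so close to $\lambda$ that $1/M(b)\le B(1+\kappa)^{\mu/2}$, and we obtain the following.

**Theorem 3:** *For every $\delta>0$ there are $B'<d(1-1/l)$ and a symmetric search algorithm with at most $\delta n$ extra bits that solves every satisfiable CSP with $d$ values and constraints of order $l$, under every selection rule, in an expected number of $O((B')^n)$ steps.*

## 5. Summary

We have determined the best possible base for symmetric algorithms that are guided by adversarially selected violated constraints and keep $o(n)$ bits besides one assignment. It is $d(1-1/l)$, so the random walk with restarts is optimal in this class. Any linear amount of extra memory allows a smaller base. For independent runs of subexponential length that see one random variable per constraint, neither memory nor asymmetry lowers the base.

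The lower bounds concern this kind of access to the input. They say nothing about algorithms that read all the constraints, for which $\Phi_y$ is easy. We do not know whether symmetry can be dropped from Theorem 1, whether the limit on the length of a run can be dropped from Theorem 2, or what the best base is with $O(n)$ bits of memory.
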